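\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\sZ}{\tilde{Z}}
\newcommand{\sz}{\tilde{z}}
\newcommand{\CMI}{\mathsf{CMI}}

\title{Generalization from Conditional Mutual Information\\ via Means and Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Steinke and Zakynthinou that algorithms with small conditional mutual information (CMI) generalize. The theorem has three parts: a bound on the mean generalization error, a bound on its mean square, and a fast rate for small empirical loss.

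We obtain all three, with constants at least as good as the original ones, from one decomposition of the error into a drift and a noise term. The chain rule for entropy controls the drift. The noise has small variance for every algorithm. No variational formula or moment generating function is needed.
\end{abstract}

\tableofcontents

\section{Introduction}

Why should a model generalize if it is hard to tell which points it was trained on? Here is a plausible answer. Show someone the model together with pairs of points, one from the training set and one fresh, and ask them to guess which is which, one pair after another. If they can do little better than a coin toss, then the running total of fresh loss minus training loss is nearly an unbiased random walk, and so it stays small.

Steinke and Zakynthinou \cite{SZ20} measured the ability to guess by conditional mutual information and proved that it controls generalization. Their proof uses a change of measure and three estimates of exponential moments. We show that the answer above is itself a proof, once one computes the mean and variance of each step of the walk.

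\subsection{Background: CMI and Generalization}

Let $\D$ be a distribution on $\Z$, let $A:\Z^n\to\W$ be a possibly randomized algorithm, and let $\ell:\W\times\Z\to\mathbb{R}$ be a loss function. The empirical loss of $w$ on $z\in\Z^n$ is $\ell(w,z)=\frac1n\sum_i\ell(w,z_i)$. Its population loss $\ell(w,\D)$ is the mean of $\ell(w,\cdot)$ under $\D$.

\begin{definition}[CMI \cite{SZ20}]\label{def:cmi}
Draw a \emph{supersample} $\sZ\gets\D^{n\times2}$ and a uniform \emph{selector} $S\in\{0,1\}^n$, independently of each other and of the coins of $A$. Write $\sZ_S=(\sZ_{i,S_i+1})_{i=1}^n$. Then
\[
\CMI_\D(A):=I(A(\sZ_S);S\mid\sZ),
\qquad
\CMI(A):=\sup_{\sz\in\Z^{n\times2}}I(A(\sz_S);S).
\]
\end{definition}

The main theorem about this quantity is the following.

\begin{theorem}[{\cite[Thm.~1.2]{SZ20}}]\label{thm:main}
Suppose $\ell$ takes values in $[0,1]$. Let $Z\gets\D^n$, $W=A(Z)$, and $C=\CMI_\D(A)$. Then
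\begin{align}
\big|\E[\ell(W,\D)-\ell(W,Z)]\big|&\le\sqrt{\frac{2C}{n}},\label{eq:mean}\\
\E\big[(\ell(W,\D)-\ell(W,Z))^2\big]&\le\frac{3C+2}{n},\label{eq:square}\\
\E[\ell(W,\D)]&\le2\,\E[\ell(W,Z)]+\frac{3C}{n}.\label{eq:fast}
\end{align}
\end{theorem}

The original proof of each part applies the Donsker--Varadhan formula to replace $S$ by an independent copy, and then bounds a moment generating function. For \eqref{eq:mean} this takes Hoeffding's lemma. For \eqref{eq:square} the square in the exponent must first be linearized with an auxiliary Gaussian, which is later integrated out. For \eqref{eq:fast} it takes a separate Bernstein-type expansion with two parameters to tune.

\subsection{Our Contribution: Drift and Noise}

We reveal the output and the supersample, and then the bits of $S$ one at a time. This splits the gap between fresh loss and training loss into a \emph{drift}, which is the sum of the conditional means of the steps, and a \emph{noise} term, which is the rest. Lemma~\ref{lem:key} makes two observations.
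\begin{itemize}
\item The squared conditional biases of the bits sum to at most $2C$ in expectation, because a biased bit has less entropy than a fair one.
\item The noise has mean zero and variance at most $n/2$, because its $n$ steps are uncorrelated and each involves two losses of variance at most $1/4$.
\end{itemize}
Now \eqref{eq:mean} is the Cauchy--Schwarz inequality, \eqref{eq:square} is the triangle inequality, and \eqref{eq:fast} is the AM--GM inequality. The only calculus in the proof is the second derivative of the binary entropy. The constants also improve slightly: the $2$ in \eqref{eq:square} becomes $3/2$, and the $3$ in \eqref{eq:fast} becomes $9/4$.

The complete proof is in Section~\ref{sec:proof}. Section~\ref{sec:ext}, which Theorem~\ref{thm:main} does not need, recovers the versions of \eqref{eq:mean} and \eqref{eq:square} for unbounded losses.

\subsection{Related Work \& Limitations}

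\paragraph{Bounds on the Mean.}
Haghifam et al.\ \cite{HNKRD20} bounded the mean error one selector bit at a time. Rodr\'iguez-G\'alvez et al.\ \cite{RBTS21} derived \eqref{eq:mean} by applying Pinsker's inequality in each coordinate. Taken alone, our proof of \eqref{eq:mean} is a variant of theirs. Wang and Mao \cite{WM24} observed that keeping the second moment of the loss difference in the bound gives both square-root and fast rates, and we use this idea for \eqref{eq:fast}. Their inequality comes from a variational formula and has an extra term, so it gives \eqref{eq:mean} only up to a constant. Recent extensions to other supersample designs \cite{LFKZ26} and to sequential learning \cite{FF26} also use exponential moments. The latter conditions round by round, on the learner's history.

\paragraph{Bounds on the Mean Square.}
Part \eqref{eq:square} is where we simplify most. The proofs we know of bounds with this rate, including the later ones in \cite{HRVG21,HD22}, estimate the exponential moment of a squared subgaussian variable. Harutyunyan, Ver Steeg, and Galstyan \cite{HVG22} showed that the single-example quantities $I(W;Z_i)$ cannot control the mean square. Their bound in terms of individual selector bits yields the rate $\sqrt{C/n}+1/n$. Conditioning each bit on the earlier ones gives the rate $(C+1)/n$ and still treats one bit at a time.

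\paragraph{Entropy and Bias.}
Lemma~\ref{lem:key}(i) is a classical estimate. It is the binary case of Marton's combination of the chain rule with Pinsker's inequality \cite{Mar86}. With unconditional biases, it is the proof of Chang's inequality by Impagliazzo, Moore, and Russell \cite{IMR14}. Viewing entropy as the energy of a drift is familiar in Gaussian space from the work of F\"ollmer; see Lehec \cite{Leh13}. Our contribution is to observe that this estimate and a variance computation give all of Theorem~\ref{thm:main}.

\paragraph{Limitations.}
We do not claim that our constants are optimal. We also do not revisit the other topics of \cite{SZ20}, such as non-linear losses or the bounds on CMI from VC dimension, compression, and privacy.

\section{Preliminaries}

Logarithms are natural, all functions are measurable, and $\|X\|_2=\E[X^2]^{1/2}$.

\subsection{Entropy}

For $S\in\{0,1\}^n$ and arbitrary random variables $W$ and $Y$, we use the standard identities \cite[Ch.~2]{CT06}
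\[
I(W;S\mid Y)=H(S\mid Y)-H(S\mid W,Y),
\qquad
H(S\mid Y)=\sum_{i=1}^nH(S_i\mid Y,S_1,\dots,S_{i-1}).
\]
A random sign with mean $b$ has entropy $h(b)=-\frac{1+b}{2}\log\frac{1+b}{2}-\frac{1-b}{2}\log\frac{1-b}{2}$. Since $h(0)=\log2$, $h'(0)=0$, and $h''(b)=-1/(1-b^2)\le-1$ on $(-1,1)$, we have
\begin{equation}\label{eq:h}
h(b)\le\log2-\frac{b^2}{2}\qquad\text{for all }b\in[-1,1].
\end{equation}

\subsection{Variance}

A random variable with values in $[0,1]$ has variance at most $1/4$. Conditional expectation is an orthogonal projection, so $\|\E[X\mid Y]\|_2\le\|X\|_2$ and $\E[\Var(X\mid Y,Y')]\le\E[\Var(X\mid Y)]$.

\section{From Bounded CMI to Generalization}\label{sec:proof}

\subsection{The Decomposition}

Take $\sZ$ and $S$ as in Definition~\ref{def:cmi}. Let $Z=\sZ_S$ and $W=A(Z)$, and let $Z'_i$ be the unselected point in row $i$ of $\sZ$. Then $Z$ and $Z'$ both have law $\D^n$, and $Z'$ is independent of $(W,Z)$. Put
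\[
G_i=\ell(W,Z'_i)-\ell(W,Z_i),\qquad X=\sum_{i=1}^nG_i.
\]
Averaging over $Z'$ gives
\begin{equation}\label{eq:ghost}
\ell(W,\D)-\ell(W,Z)=\tfrac1n\,\E[X\mid W,Z].
\end{equation}

Let $F_i=(W,\sZ,S_1,\dots,S_i)$ be what is known after $i$ bits are revealed. Define the sign, its bias, and the loss difference in row $i$ by
\[
\sigma_i=(-1)^{S_i},\qquad
B_i=\E[\sigma_i\mid F_{i-1}],\qquad
D_i=\ell(W,\sZ_{i,2})-\ell(W,\sZ_{i,1}).
\]
Then $G_i=\sigma_iD_i$, and $D_i$ is determined by $F_0$. So $\E[G_i\mid F_{i-1}]=B_iD_i$, and the Doob decomposition of $X$ into drift and noise is
\[
X=\sum_{i=1}^nB_iD_i+N,
\qquad\text{where}\quad
N=\sum_{i=1}^n\big(G_i-\E[G_i\mid F_{i-1}]\big).
\]

\begin{lemma}\label{lem:key}
\textup{(i)} $\sum_i\E[B_i^2]\le2C$.\quad
\textup{(ii)} $\E[N]=0$, and $\E[N^2]\le n/2$ if $\ell$ takes values in $[0,1]$.
\end{lemma}

\begin{proof}
(i) Since $H(S\mid\sZ)=n\log2$, the chain rule and \eqref{eq:h} give
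\[
C=n\log2-H(S\mid W,\sZ)=\sum_i\E[\log2-h(B_i)]\ge\frac12\sum_i\E[B_i^2].
\]
(ii) The terms of $N$ are martingale differences, so they have mean zero and are uncorrelated. Given $W$, the step $G_i$ is a difference of two independent variables in $[0,1]$. As $F_{i-1}$ includes $W$,
\[
\E[N^2]=\sum_i\E[\Var(G_i\mid F_{i-1})]\le\sum_i\E[\Var(G_i\mid W)]\le n\Big(\frac14+\frac14\Big).\qedhere
\]
\end{proof}

\subsection{The Three Bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $L=\E[\ell(W,\D)]$ and $\hat L=\E[\ell(W,Z)]$. By \eqref{eq:ghost} and $\E[N]=0$,
\begin{equation}\label{eq:gap}
n(L-\hat L)=\E\Big[\sum_iB_iD_i\Big].
\end{equation}
By Cauchy--Schwarz, $|D_i|\le1$, and Lemma~\ref{lem:key}(i),
\begin{equation}\label{eq:drift}
\Big\|\sum_iB_iD_i\Big\|_2\le\sqrt{n\sum_i\E[B_i^2]}\le\sqrt{2nC}.
\end{equation}

\emph{The mean.} Together, \eqref{eq:gap} and \eqref{eq:drift} give $n|L-\hat L|\le\sqrt{2nC}$, which is \eqref{eq:mean}.

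\emph{The mean square.} By \eqref{eq:drift}, Lemma~\ref{lem:key}(ii), and the triangle inequality, $\|X\|_2\le\sqrt{2nC}+\sqrt{n/2}$. Hence \eqref{eq:ghost} gives
\[
\E\big[(\ell(W,\D)-\ell(W,Z))^2\big]\le\frac{\|X\|_2^2}{n^2}\le\frac{2C+2\sqrt C+1/2}{n}\le\frac{3C+3/2}{n},
\]
which implies \eqref{eq:square}.

\emph{The fast rate.} We have $D_i^2=G_i^2\le|G_i|\le\ell(W,Z'_i)+\ell(W,Z_i)$. So \eqref{eq:gap}, the AM--GM inequality, and Lemma~\ref{lem:key}(i) give
\[
L-\hat L\le\frac1n\sum_i\E\Big[\frac13D_i^2+\frac34B_i^2\Big]\le\frac{L+\hat L}{3}+\frac{3C}{2n}.
\]
This rearranges to $L\le2\hat L+\frac{9C}{4n}$, which implies \eqref{eq:fast}.
\end{proof}

\section{Extension: Unbounded Losses}\label{sec:ext}

Steinke and Zakynthinou also state \eqref{eq:mean} and \eqref{eq:square} for unbounded losses, with a parameter that trades the two constants of \eqref{eq:square} against each other. These statements too follow from Lemma~\ref{lem:key}(i).

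\begin{theorem}[{cf.~\cite[Thms.~5.1 and 5.5]{SZ20}}]\label{thm:ext}
Let $\ell$ be real-valued, with $|\ell(w,z)-\ell(w,z')|\le\Delta(z,z')$ for all $w\in\W$ and $z,z'\in\Z$. Suppose $v:=\E[\Delta(Z_1,Z'_1)^2]$ is finite. Then
\[
\big|\E[\ell(W,\D)-\ell(W,Z)]\big|\le\sqrt{\frac{2v\cdot\CMI_\D(A)}{n}}
\]
and, for every $u\in(0,1)$,
\[
\E\big[(\ell(W,\D)-\ell(W,Z))^2\big]\le\frac{2\,\CMI(A)-\log(1-u)}{un}\cdot v.
\]
If $\Delta$ is constant, then $\CMI_\D(A)$ may replace $\CMI(A)$.
\end{theorem}

Taking $\Delta(z,z')=\sup_w|\ell(w,z)|+\sup_w|\ell(w,z')|$ in the first bound gives \cite[Thm.~1.3]{SZ20}. Taking $\Delta=1$ and $u=2/3$ in the second gives \eqref{eq:square} again.\footnote{At $u=2/3$ the additive constant is $\frac32\log3<2$. In \cite[Thm.~5.5]{SZ20} the result of this substitution is printed as $\log3$, which appears to be an arithmetic slip. We do not claim that smaller constant.} To obtain the whole range of $u$, we replace the triangle inequality by a telescoping sum. The potential is the one used to analyze online least squares \cite{Vov01,AW01}.

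\begin{proof}
Each $G_i$ is square integrable, so \eqref{eq:ghost} and $\E[X]=\sum_i\E[B_iD_i]$ still hold. By Cauchy--Schwarz and Lemma~\ref{lem:key}(i),
\[
\E[X]^2\le\sum_i\E[B_i^2]\cdot\sum_i\E[D_i^2]\le2\,\CMI_\D(A)\cdot nv,
\]
which is the first bound.

For the second, fix $\sZ=\sz$ and take expectations over $S$ and $A$ only. The proof of Lemma~\ref{lem:key}(i) gives $\sum_i\E[B_i^2]\le2c(\sz)$, where $c(\sz)=I(A(\sz_S);S)$. Let $\Delta_i=\Delta(\sz_{i,1},\sz_{i,2})$ and $V=\sum_i\Delta_i^2$. We claim that
\begin{equation}\label{eq:fixed}
\E[X^2]\le\frac Vu\big(2c(\sz)-\log(1-u)\big).
\end{equation}
If $V=0$, then $X=0$. Otherwise, let $t_0=(1-u)V/u$ and $t_i=t_{i-1}+\Delta_i^2$, so that $t_n=V/u$. Let $X_i=G_1+\dots+G_i$, with $X_0=0$.

Given $F_{i-1}$, the variable $X_i$ has mean $X_{i-1}+B_iD_i$ and variance at most $\Delta_i^2$. By Cauchy--Schwarz, $(X_{i-1}+B_iD_i)^2\le t_i\,(X_{i-1}^2/t_{i-1}+B_i^2)$. Therefore
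\[
\frac{\E[X_i^2]}{t_i}-\frac{\E[X_{i-1}^2]}{t_{i-1}}
\le\E[B_i^2]+\frac{\Delta_i^2}{t_i}
\le\E[B_i^2]+\log\frac{t_i}{t_{i-1}}.
\]
Summing over $i$ proves \eqref{eq:fixed}.

Finally, average \eqref{eq:fixed} over $\sZ$ and apply \eqref{eq:ghost}. In general we use $c(\sz)\le\CMI(A)$ and $\E[V]=nv$. If $\Delta$ is constant, we use $V=nv$ and $\E[c(\sZ)]=\CMI_\D(A)$ instead.
\end{proof}

\end{document}
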